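# A short proof of the consistency of the kernel estimator of error density in linear model based on $L_1$-norm

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The kernel method of Rosenblatt (1956) and Parzen (1962) estimates a density from an independent sample. In regression the errors are not observed, so the method has to be applied to residuals. These are dependent, since each of them contains the same estimator of the regression coefficients.

Consider the linear model

$$y_i=\boldsymbol{x}_i'\beta+e_i,\qquad i=1,2,\cdots,\tag{1.1}$$

with known $\boldsymbol{x}_i\in R^p$, unknown $\beta\in R^p$, and i.i.d. errors having density $f$ and median zero. Let $\tilde\beta$ be a least absolute deviations (LAD) estimator, that is, any Borel measurable minimizer of $\sum_{i=1}^n|y_i-\boldsymbol{x}_i'b|$ over $b\in R^p$. Given a kernel $K$ and a window width $h_n>0$, put

$$\tilde f_n(x)=(nh_n)^{-1}\sum_{i=1}^nK\left(\frac{\tilde e_i-x}{h_n}\right),\qquad \tilde e_i=y_i-\boldsymbol{x}_i'\tilde\beta.\tag{1.2}$$

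For least squares residuals, such estimators were studied by Zhang (1990), Chai, Li and Tian (1991) and Chai and Li (1993). The LAD case is due to Li (1995). She assumes a bounded, asymptotically nonsingular design, a density continuous and positive at zero, a Riemann integrable kernel with bounded support, and $h_n\to0$. Her main result (Theorems 4.1, 4.2 and 4.3 of that paper) has three parts:

(a) If $\sqrt n h_n\to\infty$, then $\tilde f_n(x)\to f(x)$ in probability at each continuity point of $f$.

(b) If $\sqrt n h_n/\log n\to\infty$, this convergence is almost sure.

(c) If, in addition to the condition in (b), $f$ is uniformly continuous, then $\sup_x|\tilde f_n(x)-f(x)|\to0$ a.s.

Her proof compares $\tilde f_n$ with the kernel estimator built from the true errors, separately for each part. It draws on the consistency theory for i.i.d. samples, the limit law and an exponential bound for $\tilde\beta$ from Chen, Bai, Zhao and Wu (1990, 1992), two lemmas of Devroye and Wagner (1980), and the Dvoretzky–Kiefer–Wolfowitz inequality.

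Other methods have been used for neighboring problems. For a kernel of bounded variation one may integrate by parts, as in Nadaraya (1965), and then use the theory of residual empirical processes; see Koul (1992). In nonlinear autoregression, Liebscher (1999) obtained almost sure uniform convergence on compact sets, and Kato (2009) obtained weak uniform rates on the whole line by empirical process theory. The uniform bounds of Einmahl and Mason (2005) and Portier (2026) for independent samples require entropy or Vapnik–Chervonenkis conditions, which are not among Li's hypotheses.

In this paper we prove (a), (b) and (c) together, and never compare residuals with errors. We round the pair $(\tilde\beta-\beta,x)$ to a lattice of mesh $1/n$. At each lattice point the kernel sum has independent terms, and one elementary inequality controls all the lattice points at once. The same inequality gives the consistency of $\tilde\beta$. The only probabilistic tools taken for granted in this proof are Markov's inequality and the Borel–Cantelli lemma. Moreover, under Li's other conditions, the weaker requirement $nh_n/\log n\to\infty$ suffices for all three conclusions.

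The ingredients are classical. The exponential bound is a variant of that of Chernoff (1952), and the use of upper and lower envelopes is the bracketing method of Blum (1955) and DeHardt (1971). Riemann integrability of the kernel was exploited for i.i.d. samples by Bertrand-Retali (1978) and Devroye and Wagner (1980). For convexity arguments in LAD estimation see Pollard (1991). For the device of proving a bound uniformly in the parameter before inserting its estimator, see Koul (1992). Our contribution is to combine them into a short and complete proof.

Section 2 fixes the conditions and notation, and section 3 contains the whole proof. Section 4, which is not needed for the main result, gives a convergence rate and asymptotic normality when $K$ has bounded variation and $f$ satisfies a Lipschitz condition.

## 2. Preliminaries

We use the following conditions.

(A1) $\|\boldsymbol{x}_i\|\le M$ for all $i$, and $S_n/n\to\Sigma>0$, where $S_n=\sum_{i=1}^n\boldsymbol{x}_i\boldsymbol{x}_i'$.

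(A2) $med(e_1)=0$, and there are $l_1,l_2>0$ such that $P(0<e_1<s)\ge l_2s$ and $P(-s<e_1<0)\ge l_2s$ for $0<s<l_1$.

(A3) $K$ is a bounded, Borel measurable, Riemann integrable probability density vanishing outside some interval $[-\rho,\rho]$.

(A4) $h_n\to0$ and $nh_n/\log n\to\infty$.

Conditions (A1) and (A3) are Li's. Condition (A2) holds when the median is zero and $f$ is continuous and positive there, as she assumes. Condition (A4) follows from $h_n\to0$ and $\sqrt nh_n\to\infty$. Thus the hypotheses of each of (a), (b) and (c) imply (A1)–(A4).

The word *eventually* will mean "with probability one, for all sufficiently large $n$". Write

$$h=h_n,\qquad k=\sup K,\qquad \theta_n=\tilde\beta-\beta,\qquad \eta_n=\sqrt{\frac{\log n}{n}},\qquad \varepsilon_n=\sqrt{\frac{\log n}{nh}}.$$

For $0<\delta\le1$, define the envelopes

$$K_\delta^-(u)=\inf_{|v|<\delta}K(u+v),\qquad K_\delta^+(u)=\sup_{|v|<\delta}K(u+v).$$

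They are semicontinuous, hence Borel measurable, take values in $[0,k]$, and vanish outside $[-\rho-1,\rho+1]$. A Riemann integrable function is continuous almost everywhere, so dominated convergence gives

$$\Omega(\delta):=\int(K_\delta^+-K_\delta^-)\,du\longrightarrow0,\qquad\text{as }\delta\longrightarrow0.\tag{2.1}$$

For a bounded Borel function $L$ and nonrandom $(b,z)\in R^p\times R^1$, let

$$T_L(b,z)=(nh)^{-1}\sum_{i=1}^nL\left(\frac{e_i-\boldsymbol{x}_i'b-z}{h}\right).$$

Its expectation is

$$m_L(b,z)=n^{-1}\sum_{i=1}^n\int L(u)f(z+\boldsymbol{x}_i'b+hu)\,du.\tag{2.2}$$

In this notation, $\tilde f_n(x)=T_K(\theta_n,x)$.

## 3. Consistency of the estimator based on $L_1$-norm

### 3.1. Some lemmas

The factor $\mu$ in the first lemma will allow us to sum over an infinite lattice, so that the tails of $f$ need no separate treatment.

**LEMMA 3.1.** (*Chernoff Inequality with a Mean Factor*). *Let $W$ be a finite sum of independent random variables with values in $[0,1]$, and let $\mu=EW$. Then for $0<\varepsilon\le1\le t$,*

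$$P(|W-\mu|>\varepsilon\mu+t)\le14\mu\exp\{-\varepsilon t\}.$$

PROOF. For $|\lambda|\le1$ and $0\le\xi\le1$ we have $\exp\{\lambda\xi\}\le1+(\lambda+\lambda^2)\xi$. Hence $E\exp\{\lambda W\}\le\exp\{(\lambda+\lambda^2)\mu\}$. Markov's inequality with $\lambda=\pm\varepsilon$ bounds the probability by $2\exp\{-\varepsilon t\}$, which is enough if $\mu\ge1$.

If $\mu<1$, the event forces $W>t$. Markov's inequality for $\exp\{W\}-1$ then gives

$$P(W>t)\le\frac{\exp\{2\mu\}-1}{\exp\{t\}-1}\le7\mu\cdot2\exp\{-t\}.\qquad\square$$

Let $\Gamma_n$ be the set of points $(b,z)\in R^p\times R^1$ with $\|b\|\le1$ whose coordinates are all integer multiples of $1/n$.

**LEMMA 3.2.** *Assume* (A4). *Let $L=L_n$ be nonrandom Borel functions with values in $[0,k]$, vanishing outside $[-\rho-1,\rho+1]$. Then eventually*

$$|T_L(b,z)-m_L(b,z)|\le\varepsilon_n\{m_L(b,z)+(p+4)k\}\quad\textit{for all }(b,z)\in\Gamma_n.\tag{3.1}$$

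PROOF. The variable $W(b,z)=nhT_L(b,z)/k$ is a sum of $n$ independent terms in $[0,1]$. There are $O(n^p)$ lattice values of $b$. For each of them, a given term is nonzero for at most $2(\rho+1)nh+1=O(n)$ lattice values of $z$. Therefore

$$\sum_{(b,z)\in\Gamma_n}EW(b,z)=O(n^{p+2}).$$

Apply Lemma 3.1 with $\varepsilon=\varepsilon_n$ and $t=(p+4)nh\varepsilon_n$, so that $\exp\{-\varepsilon t\}=n^{-p-4}$. Summing over $\Gamma_n$ shows that (3.1) fails with probability $O(n^{-2})$. The Borel–Cantelli lemma completes the proof. $\square$

The main theorem needs only $\theta_n\to0$ from the next lemma. The rate is used in section 4.

**LEMMA 3.3.** (*Strong Consistency of $\tilde\beta$*). *Under* (A1) *and* (A2) *there is a constant $D$ such that eventually $\|\theta_n\|\le D\eta_n$.*

PROOF. The vector $\theta_n$ minimizes

$$G_n(b)=n^{-1}\sum_{i=1}^ng_i(b),\qquad g_i(b)=|e_i-\boldsymbol{x}_i'b|-|e_i|.$$

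The function $G_n$ is convex, has Lipschitz constant $M$, and vanishes at $0$. So it suffices to show that eventually $G_n>0$ on the sphere $\|b\|=r$, where $r=D\eta_n$.

Let $F$ be the distribution function of $e_1$. By (A2),

$$E(|e_1-s|-|e_1|)=\int_0^s(2F(u)-1)\,du\ge l_2s^2,\qquad|s|<l_1.$$

By (A1), it follows that $EG_n(b)\ge cr^2$ on the sphere for large $n$, with $c>0$ independent of $D$. Take $D=\{2(p+4)M+1\}/c$.

For $b$ on the sphere, apply Lemma 3.1 to the variables $1/2+g_i(b)/(2Mr)\in[0,1]$, with $\varepsilon=\eta_n$ and $t=(p+3)n\eta_n$. Since $\mu\le n$, outside an event of probability at most $14n^{-p-2}$ we have

$$G_n(b)\ge cr^2-2(p+4)Mr\eta_n=(D\log n)/n.$$

The sphere has a $(1/n)$-net of $O(n^p)$ points. By the Borel–Cantelli lemma, the last inequality eventually holds at all of them. Then $G_n\ge(D\log n-M)/n>0$ on the whole sphere. $\square$

### 3.2. Main result

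**THEOREM 3.1.** (*Pointwise and Uniform Strong Consistency of $\tilde f_n(x)$*). *Suppose that* (A1)–(A4) *hold in model* (1.1).

(i) *With probability one, $\tilde f_n(x)\to f(x)$ at every continuity point $x$ of $f$.*

(ii) *If $f$ is uniformly continuous on $R^1$, then $\sup_x|\tilde f_n(x)-f(x)|\to0$ a.s.*

*In particular, the assertions* (a), (b) *and* (c) *hold.*

PROOF. Put

$$\delta_n=\frac{M\sqrt p+1}{nh},\qquad s_n=M\|\theta_n\|+(\rho+2)h,\qquad w(x,s)=\sup_{|v|\le s}|f(x+v)-f(x)|.$$

By (A4) and (2.1), the numbers $\varepsilon_n$, $\delta_n$ and $\Omega(\delta_n)$ tend to zero, so we may assume that they are at most $1$. By Lemma 3.3, $s_n\to0$ a.s.

Given $x$, obtain $(b,z)$ by rounding each coordinate of $(\theta_n,x)$ down to a multiple of $1/n$. Eventually $\|b\|\le1$, and then $(b,z)\in\Gamma_n$ for every $x$. Since $|z-x|+M\|b-\theta_n\|<\delta_nh$, rounding moves each argument of $K$ by less than $\delta_n$. Hence

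$$T_{K^-_{\delta_n}}(b,z)\le\tilde f_n(x)\le T_{K^+_{\delta_n}}(b,z).\tag{3.2}$$

Let $L$ be either of these two envelopes. Then $|\int L\,du-1|\le\Omega(\delta_n)$, and (2.2) involves only values of $f$ within distance $s_n$ of $x$. Thus

$$|m_L(b,z)-f(x)|\le2w(x,s_n)+f(x)\Omega(\delta_n).\tag{3.3}$$

By Lemma 3.2, eventually and for all $x$,

$$|T_L(b,z)-f(x)|\le2|m_L(b,z)-f(x)|+\{f(x)+(p+4)k\}\varepsilon_n.$$

Combining this with (3.2) and (3.3), we obtain, eventually and for all $x\in R^1$,

$$|\tilde f_n(x)-f(x)|\le4w(x,s_n)+2f(x)\Omega(\delta_n)+\{f(x)+(p+4)k\}\varepsilon_n.\tag{3.4}$$

The right side tends to zero at every continuity point of $f$, which proves (i). A uniformly continuous density is bounded and satisfies $\sup_xw(x,s)\to0$ as $s\to0$, which proves (ii). $\square$

### 3.3. Remarks

Li's proof counts the errors that could cross an endpoint of an interval when they are replaced by residuals. This count is of order $n\|\theta_n\|$ and must be small compared with $nh$. That is why her argument needs a separate rate for $\tilde\beta$ in each mode of convergence, and a window wider than $n^{-1/2}$. In the proof above, $\theta_n$ only shifts the argument of $f$ in (2.2). Continuity absorbs this shift whatever the size of $\|\theta_n\|/h$.

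For the same reason, the definition of $\tilde\beta$ enters only through $\theta_n\to0$. Under (A3), (A4) and $\|\boldsymbol{x}_i\|\le M$, both conclusions of Theorem 3.1 therefore hold for the residuals of any strongly consistent estimator of $\beta$.

## 4. Some related topics

Li (1995) supplements the consistency theorems with a rate and a limit law. We treat these by the same method, for kernels of bounded variation. If $V(u)$ is the variation of $K$ on $(-\infty,u]$, then

$$\Omega(\delta)\le\int\{V(u+\delta)-V(u-\delta)\}\,du=2\delta V(\infty).\tag{4.1}$$

As in her paper, the local Lipschitz condition at $x$ means that $w(x,s)=O(s)$ as $s\to0$.

### 4.1. Rate of convergence

**THEOREM 4.1.** (*Convergence Rate of $\tilde f_n(x)$*). *Suppose that* (A1)–(A4) *hold and that $K$ has bounded variation. If $f$ satisfies the local Lipschitz condition at $x$, then*

$$\tilde f_n(x)-f(x)=O\left(h_n+\sqrt{\frac{\log n}{nh_n}}\right)\qquad a.s.$$

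*If $f$ is Lipschitz on $R^1$, the bound is uniform in $x$.*

PROOF. In (3.4) we have $s_n=O(h+\varepsilon_n)$ a.s. by Lemma 3.3, and $\Omega(\delta_n)=O(\varepsilon_n)$ by (4.1). $\square$

For $h_n=n^{-1/4}$ the rate is $O(n^{-1/4})$. For kernels of unbounded variation we claim only (3.4).

Theorem 4.4 of Li (1995) states the rate $O(n^{-1/4}\log n)$ under the conditions of (b), at points of local Lipschitz continuity, and uniformly when $f$ is uniformly continuous. As printed, it needs further hypotheses. To see this, take the uniform kernel on $[-1,1]$ and

$$f(s)=\frac{1+\alpha}{2\alpha}\max\{1-|s|^\alpha,0\},\qquad0<\alpha\le1.$$

Then $\int K(u)f(hu)\,du=f(0)-h^\alpha/(2\alpha)$ for $h\le1$. So (2.2), (3.1), (3.2), (4.1) and Lemma 3.3 give

$$\tilde f_n(0)-f(0)=-h^\alpha/(2\alpha)+O(\eta_n^\alpha+\varepsilon_n)\qquad a.s.$$

The case $\alpha=1$, $h=n^{-1/5}$ shows that the pointwise assertion needs a restriction on the window width, such as the choice $h=n^{-1/4}$ in her sketch of proof. The case $\alpha=1/2$, $h=n^{-1/4}$ shows that, even with this choice, uniform continuity does not suffice for the uniform assertion.

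### 4.2. Asymptotic normality

**THEOREM 4.2.** (*Asymptotic Normality of $\tilde f_n(x)$*). *Suppose that* (A1)–(A3) *hold, $K$ has bounded variation, $f(x)>0$, and $f$ satisfies the local Lipschitz condition at $x$. If $nh_n^3\to0$ and $nh_n^2/(\log n)^3\to\infty$, then*

$$\sqrt{nh_n}\,\{\tilde f_n(x)-f(x)\}\xrightarrow{L}N\left(0,\ f(x)\int K^2du\right).$$

PROOF. The assumptions imply (A4) and $\eta_n=o(h)$. Put

$$\gamma_n=\delta_n+2MD\eta_n/h=O(\eta_n/h),\qquad J=K^-_{\gamma_n},\qquad U_n=T_J(0,x)-m_J(0,x).$$

For $L=K^\pm_{\delta_n}$ and nonrandom $b$ with $\|b\|\le2D\eta_n$, consider

$$W=nh\{T_L(b,x)-T_J(0,x)\}/k.$$

Its terms are independent, and the $i$-th lies between $0$ and $k^{-1}(K^+_{\gamma_n}-K^-_{\gamma_n})((e_i-x)/h)\le1$. Since $f$ is bounded near $x$, (4.1) gives $EW=O(n\eta_n)$, uniformly in $b$.

Apply Lemma 3.1 with $\varepsilon=\eta_n^{1/2}$ and $t=(p+3)n\eta_n^{3/2}$. The exceptional probability is at most $14n^{-p-2}$ for each of the $O(n^p)$ lattice values of $b$. Hence, almost surely and uniformly over these values,

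$$T_L(b,x)-m_L(b,x)-U_n=O(\eta_n^{3/2}/h)=o((nh)^{-1/2}),\tag{4.2}$$

where the last step uses $nh^2/(\log n)^3\to\infty$.

Now let $b$ be the rounded value of $\theta_n$. Eventually $\|b\|\le2D\eta_n$, by Lemma 3.3. The inequalities (3.2) and (3.3) remain valid with $z=x$, and the right side of (3.3) is a.s. $O(h+(nh)^{-1})=o((nh)^{-1/2})$. Together with (4.2), they give

$$\sqrt{nh}\,\{\tilde f_n(x)-f(x)-U_n\}\longrightarrow0\qquad a.s.$$

Finally, $\sqrt{nh}\,U_n$ is a sum of $n$ i.i.d. centered variables bounded by $k/\sqrt{nh}\to0$. Since $0\le\int(K^2-J^2)\,du\le2k\Omega(\gamma_n)\to0$, its variance satisfies

$$\int J^2(u)f(x+hu)\,du-h\,m_J(0,x)^2\longrightarrow f(x)\int K^2du.$$

Lindeberg's central limit theorem completes the proof. $\square$

For the uniform kernel, $\int K^2du=1/2$, and Li's condition $n^{5/12}h_n/\log n\to\infty$ implies $nh_n^2/(\log n)^3\to\infty$. We thus recover her Theorem 4.5. Here we read the absolute value signs in her (4.53) as parentheses, and take her hypothesis $f(0)>0$ to include continuity at zero, which her proof uses.
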